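# Extreme Point Pursuit: Sharp Exact Penalization Thresholds for Every Constant Modulus Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme point pursuit (EXPP) relaxes a constant modulus (CM) constraint set to its convex hull and subtracts $\lambda\|x\|^2$ from the objective. Liu, Liu, Ma, Shao and So proved that EXPP is exact for objectives with Lipschitz gradient on all CM sets, and for Lipschitz objectives on a list of particular sets. We prove one theorem that contains both results and is optimal for every CM set. For the sum of a function with $L$-Lipschitz gradient and a $K$-Lipschitz function, the best threshold for $\lambda$ is $L/2+K\gamma$. Here $1/\rho\le\gamma\le3\sqrt3/(4\rho)$, where $\rho$ is the infimum of the radii of the non-singleton faces of the convex hull, and both bounds are attained. For permutation and assignment matrices, $\gamma$ is $1$ or $\sqrt2$, whereas the earlier constants grow with the dimension. We also show that EXPP is exact for all Lipschitz objectives if and only if the CM set has positive reach, and we find the best threshold for preserving locally optimal solutions. Non-negative semi-orthogonal matrices fail the reach criterion in general, but a lifted formulation is exact for them.

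**Keywords:** constant modulus optimization, exact penalty, error bound, randomized rounding, reach, assignment matrices

## 1 Introduction

Binary vectors, discrete phases, semi-orthogonal matrices and assignment matrices all form sets whose points have a common Euclidean norm. Such constant modulus (CM) sets are the feasible sets of problems in MIMO detection, precoding, principal component analysis, graph matching and clustering. Extending the work of Shao et al. [3], Liu, Liu, Ma, Shao and So [1] proposed to treat them all by extreme point pursuit (EXPP), which minimizes $f(x)-\lambda\|x\|^2$ over the convex hull of the CM set.

EXPP is justified by exact penalization, and [1] establishes this by two separate principles. If $f$ has $L$-Lipschitz gradient, then $\lambda>L/2$ suffices on every CM set [1, Theorem 1]. If $f$ is $K$-Lipschitz, then $\lambda>K\nu$ suffices on each set in a certain list, with a constant $\nu$ derived case by case [1, Theorem 4]. This leaves open which CM sets admit a result of the second kind, and what the best constants are. Moreover, once a nonsmooth term is added to a smooth objective, however small the term is, the guarantee changes from $L/2$ to a multiple of the Lipschitz constant of the whole objective.

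This study resolves these points. Our main result, Theorem 1, gives the optimal threshold $L/2+K\gamma$ for smooth-plus-Lipschitz objectives on an arbitrary CM set. It also determines $\gamma$ from the faces of the convex hull, up to the sharp factor $3\sqrt3/4\approx1.3$. Theorem 2 computes $\gamma$ exactly for all the sets in [1, Theorem 4(a)]. Theorem 3 characterizes the CM sets on which EXPP is exact for all Lipschitz objectives. Theorems 4–6 treat non-negative semi-orthogonal matrices, a cheaper relaxation of assignment matrices, and locally optimal solutions.

Let us place these results among earlier works. The closest one after [1] is its sequel [2]. It drops the row constraints of assignment matrices, at the price of error bound constants $11\sqrt r$ and up to $18\kappa_{\max}^2r^{3/2}$. We reduce both to $\sqrt2$. Later studies develop EXPP or variants of it for the densest subgraph problem [4] and for graph clustering [5], both on selection vectors. For non-negative semi-orthogonal matrices, the error bounds in [2], [6], [7] yield exact penalties for Lipschitz objectives, but those penalties are nonsmooth.

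Several of our tools are borrowed. The reach is due to Federer [8]. Its relation to the distance from a convex combination to the set is known in variational analysis and computational geometry [9]–[11], and we claim no novelty for Lemma 3 or for the resulting comparison of $\nu$ with the reach. Unbiased rounding is a standard device [12]. For permutation matrices, an inequality of Marcus and Ree [13] already implies an error bound with the non-sharp constant $2$. The link between maximal variance and enclosing balls can be found in [14], and the growth condition in Assumption 1 is familiar from composite optimization [15].

Section 2 states the problem. Section 3 proves the main theorem and evaluates its threshold. Section 4 studies general Lipschitz objectives and two modified formulations. Section 5 concerns locally optimal solutions, and Section 6 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the matrix inner product. The $j$th column of $X$ is $x_j$, the $i$th unit vector is $e_i$, and $\mathbf 1$ is the all-one vector. Inequalities between matrices are entrywise. We identify $\mathbb C$ with $\mathbb R^2$ and put $\mathfrak j=\sqrt{-1}$. We use the conventions $1/0=\infty$ and $0\cdot\infty=0$.

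Faces of a convex set are as in [16, Section 18], and the set itself counts as a face. Faces of a compact convex set are compact, and every point of the set lies in the relative interior of exactly one face.

## 2 Problem Statement

### 2.1 The Problem

Throughout, $\mathcal V\subset\mathbb R^n$ is a closed set with at least two points such that $\|v\|^2=C$ for all $v\in\mathcal V$. The function $f$ is continuous on $\operatorname{conv}(\mathcal V)$. Put
$$h(x)=C-\|x\|^2,\qquad d(x)=\operatorname{dist}(x,\mathcal V).$$
The CM problem is
$$f^\star=\min_{x\in\mathcal V}f(x).\tag{1}$$
For $\lambda>0$, its EXPP problem is, up to an additive constant,
$$\min_{x\in\operatorname{conv}(\mathcal V)}F_\lambda(x):=f(x)+\lambda h(x).\tag{2}$$
We call EXPP *exact* if (1) and (2) have the same set of optimal solutions.

The sets studied in [1] are the following, together with their Cartesian products.

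1. *Binary vectors:* $\{-1,1\}^n$.
2. *MPSK symbols:* $\Theta_m=\{e^{\mathfrak j(2l+1)\pi/m}\mid l=0,\dots,m-1\}$, $m\ge3$.
3. *Semi-orthogonal matrices:* $\mathcal S^{n,r}=\{X\in\mathbb R^{n\times r}\mid X^\top X=I\}$. The case $r=1$ is the unit sphere.
4. *Size-constrained assignment matrices:*
$$\mathcal U^{n,r}_\kappa=\{X\in\{0,1\}^{n\times r}\mid X^\top\mathbf 1=\kappa,\ X\mathbf 1\le\mathbf 1\},$$
where $\kappa$ has positive integer entries and $\mathbf 1^\top\kappa\le n$. The case $r=1$ gives selection vectors and unit vectors. The case $\kappa=\mathbf 1$ gives partial and full permutation matrices.
5. *Non-negative semi-orthogonal matrices:* $\mathcal S_+^{n,r}=\{X\in\mathcal S^{n,r}\mid X\ge0\}$.

### 2.2 The Quantities That Govern Exactness

A *rounding* of $x\in\operatorname{conv}(\mathcal V)$ is a random vector $\xi$ that takes finitely many values, all in $\mathcal V$, and satisfies $\mathbb E\xi=x$. Since $\|\xi\|^2=C$, every rounding obeys
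$$\mathbb E\|\xi-c\|^2=h(x)+\|x-c\|^2\qquad\text{for all }c\in\mathbb R^n.\tag{3}$$
Thus the penalty $h(x)$ is the variance of any rounding of $x$. In particular, $h>0$ on $\operatorname{conv}(\mathcal V)\setminus\mathcal V$.

The first absolute moment does depend on the rounding. Let
$$w(x)=\inf\{\mathbb E\|\xi-x\|\mid \xi\text{ is a rounding of }x\},$$
so that $d\le w\le\sqrt h$. Taking suprema over $\operatorname{conv}(\mathcal V)\setminus\mathcal V$, define
$$\nu=\sup\frac{d(x)}{h(x)},\qquad\gamma=\sup\frac{w(x)}{h(x)}.$$
Then $\nu\le\gamma$, and $\nu$ is the best constant in the error bound $d\le\nu h$ of [1].

We will compare these constants with two geometric lengths. For a face $\mathcal G$ of $\operatorname{conv}(\mathcal V)$, let $y_{\mathcal G}$ be its point of least norm, and put $\rho(\mathcal G)=\sqrt{h(y_{\mathcal G})}$. The optimality of $y_{\mathcal G}$ gives
$$y_{\mathcal G}^\top(z-y_{\mathcal G})\ge0\qquad\text{for all }z\in\mathcal G.\tag{4}$$
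By (4), the ball with center $y_{\mathcal G}$ and radius $\rho(\mathcal G)$ contains $\mathcal G$. A rounding of a point of $\mathcal G$ takes its values in $\mathcal G$, so by (3) no smaller ball contains $\mathcal G$. We define the *face radius* by
$$\rho=\inf\{\rho(\mathcal G)\mid\mathcal G\text{ is a face with more than one point}\}.$$
The second length is Federer's *reach*,
$$\tau=\inf\{d(c)\mid c\in\mathbb R^n\text{ has at least two nearest points in }\mathcal V\}.$$
Both lengths lie in $[0,\sqrt C]$.

## 3 Exact Penalization by Unbiased Rounding

The first subsection explains the idea on an example. The second and third treat general CM sets. The fourth and fifth evaluate the threshold for specific sets, and the sixth collects further consequences.

### 3.1 Example: Binary Least Squares with a Nonsmooth Term

Let $\mathcal V=\{-1,1\}^n$ and $f(x)=\|y-Hx\|^2+q(x)$, where $q$ is $K$-Lipschitz and nonsmooth. Theorem 1 of [1] does not apply. Theorem 4 of [1] requires $\lambda$ to exceed the Lipschitz constant of $f$ on the cube. For $H=I$ and $y=0$, that constant is at least $2\sqrt n-K$.

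Now round $x\in[-1,1]^n$ to a vector $\xi$ of random signs with mean $x$. Then $\mathbb E|\xi_i-x_i|=1-x_i^2$, and hence $\mathbb E\|\xi-x\|\le h(x)$. When the quadratic part of $f$ is expanded about $x$, its linear term has mean zero. With $\|H\|_2$ denoting the spectral norm, we obtain
$$f^\star\le\mathbb Ef(\xi)\le f(x)+(\|H\|_2^2+K)\,h(x).$$
So $\lambda>\|H\|_2^2+K$ suffices, and the slope of the smooth part plays no role.

### 3.2 The Optimal Threshold for General CM Problems

Fix $L\ge0$ and $K\ge0$.

**Assumption 1.** For each $x\in\operatorname{conv}(\mathcal V)$ there is a vector $g$ such that
$$f(v)\le f(x)+g^\top(v-x)+\frac L2\|v-x\|^2+K\|v-x\|\qquad\text{for all }v\in\mathcal V.$$

By the descent lemma, the assumption holds if $f=f_1+f_2$, where $f_1$ has $L$-Lipschitz gradient and $f_2$ is $K$-Lipschitz on $\operatorname{conv}(\mathcal V)$. Any finite concave function on $\mathbb R^n$ may be added without changing $L$ or $K$.

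**Theorem 1.** *Let $\mathcal V$ be any CM set, and put $\lambda^\star=L/2+K\gamma$.*

*(a) If $\lambda>\lambda^\star$, then EXPP is exact for every $f$ that satisfies Assumption 1.*

*(b) If $\lambda<\lambda^\star$, then there is a convex function*
$$f(x)=\frac L2\|x\|^2+a^\top x+K\|x-x_0\|$$
*for which no optimal solution to (2) lies in $\mathcal V$.*

*(c) It holds that*
$$\frac1\rho\le\gamma\le\frac{3\sqrt3}{4\rho},$$
*and each bound is attained by some CM set with $\rho>0$. In particular, for $K>0$ the threshold is finite if and only if $\rho>0$.*

The case $K=0$ of (a) contains [1, Theorem 1]. The case $L=0$, combined with Theorem 2 below, contains [1, Theorem 4(a)].

*Proof of Theorem 1(a):* Let $x\in\operatorname{conv}(\mathcal V)\setminus\mathcal V$. Substitute a rounding $\xi$ of $x$ for $v$ in Assumption 1 and take expectations. By (3),
$$f^\star\le\mathbb Ef(\xi)\le f(x)+\frac L2h(x)+K\,\mathbb E\|\xi-x\|.$$
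Taking the infimum over $\xi$ gives $f^\star\le f(x)+\lambda^\star h(x)<F_\lambda(x)$. Since $F_\lambda=f$ on $\mathcal V$, the two solution sets coincide. ∎

*Proof of Theorem 1(b):* If $K=0$, take $a=0$. Then $F_\lambda=LC/2+(\lambda-L/2)h$, and the claim follows.

Let $K>0$. By the definition of $\gamma$, there are $x_0\in\operatorname{conv}(\mathcal V)\setminus\mathcal V$ and $t<w(x_0)$ such that
$$Kt>(\lambda-L/2)\,h(x_0).\tag{5}$$
Consider
$$\mathcal E=\operatorname{conv}\{(v,\|v-x_0\|)\mid v\in\mathcal V\}+\big(\{0\}\times\mathbb R_+\big).$$
This is the sum of a compact convex set and a ray, so it is closed and convex. It contains points of the form $(x_0,s)$, and all of them have $s\ge w(x_0)>t$. Strictly separating $(x_0,t)$ from $\mathcal E$ gives $(p,b)$ with
$$p^\top(y-x_0)+b(s-t)>0\qquad\text{for all }(y,s)\in\mathcal E.$$
The points $(x_0,s)$ force $b>0$, so we may scale to $b=1$. Then $p^\top(v-x_0)+\|v-x_0\|>t$ for all $v\in\mathcal V$. With $a=Kp$, inequality (5) yields
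$$F_\lambda(v)-F_\lambda(x_0)>(L/2-\lambda)\,h(x_0)+Kt>0\qquad\text{for all }v\in\mathcal V.\qquad∎$$

### 3.3 Proof of the Face Radius Bounds

We now prove Theorem 1(c). For the lower bound, let $\mathcal G$ be a face with more than one point, and write $y=y_{\mathcal G}$ and $s=\rho(\mathcal G)>0$. Any rounding $\xi$ of $y$ takes values in $\mathcal G$. By (4), the random variable $y^\top(\xi-y)$ is non-negative. Its mean is zero, so it vanishes. Hence $\|\xi-y\|^2=C-\|y\|^2=s^2$ always. It follows that $w(y)/h(y)=1/s$, and therefore $\gamma\ge1/\rho$.

For the upper bound, assume $\rho>0$ and put $\beta=3\sqrt3/(4\rho)$. We need the scalar inequality
$$u+\sqrt{s^2+u^2}\le\frac{3\sqrt3}{4s}\,(s^2+u^2)\qquad(s>0,\ u\ge0).\tag{6}$$
With $u=s\tan\theta$ and $\theta\in[0,\pi/2)$, it reads $\cos\theta\,(1+\sin\theta)\le3\sqrt3/4$. The left side has derivative $(1+\sin\theta)(1-2\sin\theta)$. Its maximum is therefore at $\theta=\pi/6$, where equality holds.

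Let $x\in\operatorname{conv}(\mathcal V)$, and let $\mathcal G$ be the face whose relative interior contains $x$. We show that $w(x)\le\beta h(x)$ by induction on $\dim\mathcal G$. As in the usual proof of Minkowski's theorem, we push $x$ to a smaller face. The key is to push it directly away from $y_{\mathcal G}$.

If $\dim\mathcal G=0$, then $x\in\mathcal V$ and both sides vanish. Otherwise, put $y=y_{\mathcal G}$ and $s=\rho(\mathcal G)\ge\rho$. If $x=y$, then $w(x)=h(x)/s\le\beta h(x)$.

If $x\ne y$, let $z$ be the last point of $\mathcal G$ on the ray from $y$ through $x$. This point lies on the relative boundary of $\mathcal G$, and hence in a face of smaller dimension. So $w(z)\le\beta h(z)$. Write $x=(1-t)z+ty$ with $t\in(0,1)$, and put $u=\|x-y\|$. Then $(1-t)\|z-x\|=tu$.

Round $x$ by using a rounding of $z$ with probability $1-t$ and a rounding of $y$ with probability $t$. Apply the triangle inequality to the first branch, and the Cauchy–Schwarz inequality and (3) to the second. Taking the infimum over roundings of $z$ gives
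$$w(x)\le(1-t)\,w(z)+t\left(u+\sqrt{s^2+u^2}\right).$$
Computing the variance of the same rounding by (3) gives
$$h(x)=(1-t)\big(h(z)+\|z-x\|^2\big)+t(s^2+u^2)\ge(1-t)\,h(z)+t(s^2+u^2).$$
These two relations, the induction hypothesis and (6) imply $w(x)\le\beta h(x)$.

The set $\{-1,1\}$ has $\rho=1$, and Section 3.1 shows $\gamma\le1$, so it attains the lower bound. Appendix A shows that a circular arc of angle $2\pi/3$ attains the upper bound. ∎

### 3.4 Optimal Thresholds for Specific CM Sets

**Theorem 2.** *If $\mathcal V$ is finite and $\delta$ is the least distance between two of its points, then $\gamma=\nu=2/\delta$. The sets of [1, Theorem 4(a)] have the following constants.*

| CM set | $\gamma=\nu$ | Constant in [1] |
|---|---|---|
| Binary vectors | $1$ | $1$ |
| MPSK, $m=3$ | $2/\sqrt3$ | $2$ |
| MPSK, $m\ge4$ | $1/\sin(\pi/m)$ | $1/\sin(\pi/m)$ |
| Unit sphere, semi-orthogonal matrices | $1$ | $1$ |
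| Unit and selection vectors, $\kappa<n$ | $\sqrt2$ | $2$ |
| Partial permutation matrices, $r<n$ | $\sqrt2$ | $3\sqrt r$ |
| Permutation matrices, $n\ge2$ | $1$ | $3\sqrt n$ |
| Assignment matrices, $\mathbf 1^\top\kappa<n$ | $\sqrt2$ | $3\sqrt{\mathbf 1^\top\kappa}$ |
| Assignment matrices, $\mathbf 1^\top\kappa=n$, $r\ge2$ | $1$ | $3\sqrt n$ |

*For a Cartesian product of such sets, $\gamma=\nu$ is the largest of the constants of the factors.*

For example, over permutation matrices of any size, EXPP is exact when $\lambda>L/2+K$, and this threshold cannot be lowered.

### 3.5 How the Specific Thresholds Are Obtained

One lemma replaces the separate error bound derivations of [1].

**Lemma 1.** *If $x$ has a rounding whose distinct values are at least $\delta$ apart, then $w(x)\le(2/\delta)\,h(x)$.*

*Proof of Lemma 1:* Let $\xi$ and $\xi'$ be independent copies of that rounding. The quantity $\|\xi-\xi'\|$ is either $0$ or at least $\delta$. By Jensen's inequality and (3),
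$$\mathbb E\|\xi-x\|\le\mathbb E\|\xi-\xi'\|\le\frac1\delta\,\mathbb E\|\xi-\xi'\|^2=\frac2\delta\,h(x).\qquad∎$$

*Proof of Theorem 2:* Since $\nu\le\gamma$, it suffices to bound $\gamma$ from above and $\nu$ from below.

1. *Finite sets.* Lemma 1 gives $\gamma\le2/\delta$. Let $x$ be the midpoint of a pair $a,b\in\mathcal V$ at distance $\delta$. Every $v\in\mathcal V\setminus\{a\}$ has $\|v-x\|\ge\|v-a\|-\delta/2\ge\delta/2$. Thus $d(x)=\delta/2$, while $h(x)=\delta^2/4$. Hence $\nu\ge2/\delta$.

2. *Binary vectors and MPSK symbols.* Here $\delta=2$ and $\delta=2\sin(\pi/m)$, respectively.

3. *Assignment matrices and their special cases.* Distinct members have equally many ones, so $\delta\ge\sqrt2$. If $\mathbf 1^\top\kappa<n$, moving a one within its column to an empty row attains $\sqrt2$. If $\mathbf 1^\top\kappa=n$, every row is a unit vector. Distinct members then differ in at least two rows, because their column sums agree. So $\delta\ge2$, and swapping two unequal rows attains $2$.

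4. *Semi-orthogonal matrices.* A point of the convex hull has a thin singular value decomposition $U\operatorname{Diag}(s)W^\top$ with $s\in[0,1]^r$. Replacing $s$ by random signs with mean $s$ gives a rounding whose distinct values are at least $2$ apart. So $\gamma\le1$. The point $[e_1,\dots,e_{r-1},0]$ of the convex hull has $h=d=1$, so $\nu\ge1$.

5. *Cartesian products.* Round the blocks independently. This shows that $w$ is at most the sum of its values on the blocks, while $h$ is additive. Hence $\gamma\le\max_i\gamma_i$. Fixing all blocks but one at feasible points gives $\nu\ge\max_i\nu_i$. ∎

### 3.6 Further Remarks

Theorem 1 also covers intermediate smoothness. Suppose that $\rho>0$ and that $\nabla f$ is Hölder continuous with exponent $\alpha\in(0,1)$ and constant $M$. The first-order remainder at distance $t$ is at most $Mt^{1+\alpha}/(1+\alpha)$. Since $(\gamma t)^\alpha\le1-\alpha+\alpha\gamma t$, Assumption 1 holds with
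$$K=\frac{M(1-\alpha)\gamma^{-\alpha}}{1+\alpha},\qquad\frac L2=\frac{M\alpha\gamma^{1-\alpha}}{1+\alpha}.$$
Hence EXPP is exact for $\lambda>M\gamma^{1-\alpha}/(1+\alpha)$.

A smooth CM set can have $\rho=0$. Take the trigonometric moment curve $\{(e^{\mathfrak j\theta},e^{2\mathfrak j\theta})\mid\theta\in\mathbb R\}$. The expression $(1-\cos(\theta-\varepsilon))(1-\cos(\theta+\varepsilon))$ is an affine function of the point on the curve. It is non-negative there and vanishes only at the two points $\theta=\pm\varepsilon$. So arbitrarily short chords are faces. On the other hand, the curve has positive reach, as does every compact smooth submanifold. The next section shows that EXPP remains exact on such sets if $\lambda$ may depend on the Lipschitz constant of the whole objective.

## 4 Exact Penalization under Positive Reach

The first subsection records two geometric facts, and the second characterizes exactness for Lipschitz objectives. The third and fourth apply these ideas to two families of matrices.

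### 4.1 Geometric Preliminaries

**Lemma 2.** *Suppose that $c$ has at least two nearest points in $\mathcal V$, and let $R=d(c)$. The convex hull $\mathcal G_c$ of all these nearest points is a face of $\operatorname{conv}(\mathcal V)$, and*
$$\|x-c\|^2=R^2-h(x)\qquad\text{for all }x\in\mathcal G_c.\tag{7}$$

*Proof of Lemma 2:* On a CM set, minimizing $\|v-c\|$ is the same as maximizing $c^\top v$. So $\mathcal G_c$ is the set of maximizers of a linear function over $\operatorname{conv}(\mathcal V)$, which is a face. Applying (3) to a rounding supported on the nearest points gives (7). ∎

We use the following result of Federer [8, Theorem 4.8(7)]. If $d(x)<\tau$ and $p$ is the nearest point to $x$ in $\mathcal V$, then
$$(x-p)^\top(v-p)\le\frac{d(x)}{2\tau}\|v-p\|^2\qquad\text{for all }v\in\mathcal V.\tag{8}$$

**Lemma 3** (cf. [9], [10]). *If $x\in\operatorname{conv}(\mathcal V)$ and $d(x)<\tau$, then $h(x)\ge d(x)\,(2\tau-d(x))$.*

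*Proof of Lemma 3:* Substitute a rounding of $x$ for $v$ in (8) and use (3). This gives $d(x)^2\le d(x)\big(h(x)+d(x)^2\big)/(2\tau)$, from which the claim follows. ∎

### 4.2 A Characterization for Lipschitz Objectives

**Theorem 3.** *Let $\mathcal V$ be any CM set.*

*(a) EXPP is exact for all $K$-Lipschitz objectives if $\lambda>K\nu$, and it fails for one of them if $\lambda<K\nu$. Moreover,*
$$\frac1{2\tau}\le\nu\le\frac1\tau\le\frac1\rho\le\gamma,\tag{9}$$
*and none of the constants in (9) can be improved.*

*(b) The following are equivalent:*

- *(i) $\tau>0$;*
- *(ii) for every Lipschitz $f$, EXPP is exact for all large $\lambda$;*
- *(iii) for every continuously differentiable $f:\mathbb R^n\to\mathbb R$, EXPP is exact for some $\lambda$.*

*Proof of Theorem 3:* A $K$-Lipschitz $f$ satisfies $F_\lambda\ge f^\star-Kd+\lambda h$, as in the classical argument of [17, Proposition 2.4.3]. This gives exactness for $\lambda>K\nu$. If $\lambda<K\nu$, take $f=-Kd$. Then $F_\lambda$ is zero on $\mathcal V$ and negative somewhere.

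To prove (9), let $c$ and $R$ be as in Lemma 2. For $x\in\mathcal G_c\setminus\mathcal V$, identity (7) gives
$$d(x)\ge R-\|x-c\|=\frac{h(x)}{R+\|x-c\|}\ge\frac{h(x)}{2R}.$$
It also gives $\rho(\mathcal G_c)\le R$. Taking the infimum over $c$ yields $\nu\ge1/(2\tau)$ and $\rho\le\tau$. Next, $h\ge\tau d$ on $\operatorname{conv}(\mathcal V)$. This follows from Lemma 3 where $d<\tau$, and from $h\ge d^2$ elsewhere. Hence $\nu\le1/\tau$. The last inequality in (9) is part of Theorem 1(c).

For the sets in Theorem 2, the last three inequalities in (9) are equalities. Appendix A gives sets with $\nu\tau$ arbitrarily close to $1/2$.

In (b), the implication (i)⇒(ii) follows from (a), and (ii)⇒(iii) follows from the compactness of $\operatorname{conv}(\mathcal V)$. For any set with $\tau=0$, Appendix B constructs a single continuously differentiable objective for which every $\lambda$ fails. This proves (iii)⇒(i). ∎

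### 4.3 Non-Negative Semi-Orthogonal Matrices

For $\mathcal S_+^{n,r}$, only an inexact guarantee is given in [1, Theorem 4(b)], where the unknown convex hull is replaced by a larger set. The next theorem shows that the true convex hull would not give exactness either. It also shows that the negative square penalty becomes exact once an assignment variable is added. Define the convex set
$$\mathcal X=\{(X,Z)\in\mathbb R^{n\times r}\times\mathbb R^{n\times r}\mid0\le X\le Z,\ Z\mathbf 1=\mathbf 1,\ \|x_j\|\le1\ \forall j\}.$$

**Theorem 4.** *Let $\mathcal V=\mathcal S_+^{n,r}$ with $n\ge2$, and let $K>0$.*

*(a) We have $\tau>0$ if and only if $r=1$ or $r=n$. If $1<r<n$, the convex $K$-Lipschitz function $f(X)=-K\min\{x_{n1},x_{n2}\}$ satisfies*
$$f^\star-\min_{\operatorname{conv}(\mathcal V)}F_\lambda\ge\sqrt{\lambda^2+K^2/4}-\lambda>0\qquad\text{for every }\lambda>0.$$

*(b) Let $f$ be $K$-Lipschitz on $\{X\ge0\mid\|x_j\|\le1\ \forall j\}$, and let $\lambda>\sqrt3K$. Then the optimal solutions to (1) are precisely the $X$-components of the optimal solutions to*
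$$\min_{(X,Z)\in\mathcal X}f(X)-\lambda\big(\|X\|^2+\|Z\|^2\big).$$

*Proof of Theorem 4(a):* If $r=n$, then $\mathcal V$ is the finite set of permutation matrices. If $r=1$, then $d(x)=1-\|x\|\le h(x)$ on the convex hull. In both cases $\nu<\infty$, so $\tau>0$ by (9).

Let $1<r<n$. Each row of a feasible matrix has at most one nonzero entry, so $f=0$ on $\mathcal V$. For $j=1,2$ and $\theta\in[0,\pi/2]$, let $A_j\in\mathcal V$ be the matrix $[e_1,\dots,e_r]$ with column $j$ replaced by $\cos\theta\,e_j+\sin\theta\,e_n$. At $X=(A_1+A_2)/2$ we have $h(X)=\|A_1-A_2\|^2/4=1-\cos\theta$. Therefore
$$F_\lambda(X)=\lambda(1-\cos\theta)-\frac K2\sin\theta.$$
The minimum over $\theta$ is $\lambda-\sqrt{\lambda^2+K^2/4}$. This proves the inequality, and Theorem 3 then gives $\tau=0$. ∎

Part (b) is proved in Appendix C. We do not know a closed form for the projection onto $\mathcal X$.

### 4.4 Assignment Matrices without Row Constraints

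To obtain cheap projections, [2] removes the constraint $X\mathbf 1\le\mathbf 1$ and uses the penalty
$$\psi(X)=\mathbf 1^\top\kappa+\|X\mathbf 1\|^2-2\|X\|^2=h(X)+\sum_{j\ne k}x_j^\top x_k.$$
The constants in the corresponding error bounds [2, Theorems 1 and 2] grow with $r$ and $\kappa$. Rounding removes this dependence as well.

**Theorem 5.** *Every $X\in[0,1]^{n\times r}$ with $X^\top\mathbf 1=\kappa$ satisfies*
$$\operatorname{dist}(X,\mathcal U_\kappa^{n,r})\le\sqrt2\,\psi(X).$$
*The constant is optimal whenever $\mathbf 1^\top\kappa<n$.*

The proof is in Appendix D. By the argument used for Theorem 3(a), minimizing $f+\lambda\psi$ over this larger set is exact when $f$ is $K$-Lipschitz there and $\lambda>\sqrt2K$.

## 5 The Threshold for Locally Optimal Solutions

By [1, Theorem 6(b)], locally optimal solutions to (1) remain locally optimal for (2) when $\lambda>K\nu$. The converse is obtained there for points already known to lie in $\mathcal V$. We find the best threshold for the first statement and extend the second to an explicit neighborhood of $\mathcal V$.

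**Theorem 6.** *Let $\mathcal V$ be any CM set, and let $K>0$.*

*(a) Suppose that $f$ is $K$-Lipschitz on $\operatorname{conv}(\mathcal V)$ and $\lambda>K/(2\tau)$. Then the locally optimal solutions to (1) are precisely the locally optimal solutions $x$ to (2) that satisfy*
$$d(x)<\tau-\frac K{2\lambda}.$$

*(b) If $\lambda<K/(2\tau)$, then for some convex $K$-Lipschitz $f$, a globally optimal solution to (1) is not locally optimal for (2).*

For the sets in Theorem 2, this threshold equals $K\nu/2$, which is half of the global one.

*Proof of Theorem 6:* Put $\eta=K/(2\lambda)$, so that $\eta<\tau$ in (a).

Let $\check x$ be locally optimal for (1). For $x\in\operatorname{conv}(\mathcal V)$, a nearest point $p\in\mathcal V$ satisfies $\|p-\check x\|\le2\|x-\check x\|$. So if $x$ is close enough to $\check x$, then $f(p)\ge f(\check x)$ and $d(x)<\tau-\eta$. Lemma 3 gives
$$F_\lambda(x)\ge f(p)+\lambda\,d(x)\big(2\tau-d(x)-2\eta\big)\ge f(\check x).$$
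Thus $\check x$ is locally optimal for (2).

Conversely, let $x$ be locally optimal for (2). If $x\in\mathcal V$, it is locally optimal for (1). It remains to show that $x\notin\mathcal V$ implies $d(x)\ge\tau-\eta$. For $y\in\operatorname{conv}(\mathcal V)$ and small $t>0$,
$$0\le F_\lambda(x+t(y-x))-F_\lambda(x)\le tK\|y-x\|-2\lambda t\,x^\top(y-x).$$
Hence $x$ minimizes the convex function $y\mapsto\eta\|y-x\|-x^\top y$ over $\operatorname{conv}(\mathcal V)$. The optimality condition supplies a vector $u$ with $\|u\|\le\eta$ such that $c=x-u$ satisfies $c^\top v\le c^\top x$ for all $v\in\mathcal V$.

Every value of a rounding of $x$ must attain equality here, and is therefore a nearest point to $c$. There are at least two such values because $x\notin\mathcal V$. Thus $\tau\le d(c)\le d(x)+\eta$, which proves (a).

For (b), we have $\tau<\eta$. Choose $c$ with distinct nearest points $a,b$ at distance $R<\eta$, and let $f(x)=K\|x-c\|$. Then $a$ is optimal for (1). By (7), every $x$ in the open segment between $a$ and $b$ satisfies
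$$F_\lambda(x)=K\sqrt{R^2-h(x)}+\lambda h(x)\le KR+\Big(\lambda-\frac K{2R}\Big)h(x)<F_\lambda(a).\qquad∎$$

The neighborhood in (a) cannot be enlarged in general. For $\mathcal V=\{-1,1\}$ and $f(x)=K|x-x_0|$ with $|x_0|<\eta<1$, the point $x_0$ is locally optimal for (2). Its distance $1-|x_0|$ to $\mathcal V$ can be arbitrarily close to $\tau-\eta$.

## 6 Conclusion

The face radius $\rho$ and the reach $\tau$ divide all CM sets into three classes.

1. If $\rho>0$, the optimal threshold for smooth-plus-Lipschitz objectives is $L/2+K\gamma$, with $1\le\gamma\rho\le3\sqrt3/4$. Finite CM sets and semi-orthogonal matrices belong to this class and have $\gamma\rho=1$.

2. If $\rho=0<\tau$, EXPP is exact for each Lipschitz objective when $\lambda$ is large. For $K>0$, however, no threshold that depends only on $L$ and $K$ works for all smooth-plus-Lipschitz objectives. The trigonometric moment curve is an example.

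3. If $\tau=0$, some continuously differentiable objective makes EXPP inexact for every $\lambda$. The set $\mathcal S_+^{n,r}$ with $1<r<n$ is an example, and for it a lifted formulation restores exactness.

These thresholds are optimal over classes of objectives, so a particular objective may allow a smaller $\lambda$. They concern the equivalence of the formulations and do not assert that the non-convex problem (2) can be solved efficiently.

## Appendix

### A. Circular Arcs and the Sharpness of the Constants

Let $\mathcal V=\{e^{\mathfrak j\theta}\mid|\theta|\le\varphi\}$ with $0<\varphi<\pi/2$. The faces with more than one point are the chord and the whole convex hull. Both have $\cos\varphi$ as their point of least norm, so $\rho=\sin\varphi$.

Take $\varphi=\pi/3$ and $x=1-\varepsilon$ with $0<\varepsilon<1/2$. For any rounding $\xi$ of $x$, the variable $D=|\xi-1|^2$ lies in $[0,1]$ and has mean $2\varepsilon$. By the concavity of the square root,
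$$|\xi-x|=\sqrt{\varepsilon^2+(1-\varepsilon)D}\ge(1-D)\,\varepsilon+D\sqrt{1-\varepsilon+\varepsilon^2}.$$
Hence $w(x)\ge(1-2\varepsilon)\varepsilon+2\varepsilon\sqrt{1-\varepsilon+\varepsilon^2}$, while $h(x)=2\varepsilon-\varepsilon^2$. Letting $\varepsilon\to0$ gives $\gamma\ge3/2=3\sqrt3/(4\rho)$.

For general $\varphi$, the points with several nearest points form the non-positive real axis, so $\tau=1$. On the convex hull, $d(x)=1-|x|$, and the least value of $|x|$ is $\cos\varphi$. Thus $\nu=1/(1+\cos\varphi)$, which tends to $1/2$ as $\varphi\to0$.

### B. Proof of (iii)⇒(i) in Theorem 3

Suppose that $\tau=0$. Choose points $c_k$ with distinct nearest points $a_k,b_k$ at distances $R_k\to0$. Along a subsequence, $c_k$, $a_k$ and $b_k$ converge to a common point $\bar v\in\mathcal V$. Label each pair so that $a_k\ne\bar v$. Pass to a further subsequence along which $t_k=\|a_k-\bar v\|$ satisfies $t_{k+1}\le t_k/4$.

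Let $\mathcal B_k$ be the closed ball with center $a_k$ and radius $r_k=\min\{R_k,t_k/2\}$. It lies in the shell $t_k/2\le\|x-\bar v\|\le3t_k/2$. These balls are therefore disjoint and accumulate only at $\bar v$.

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that is supported in the open unit ball and equals $1$ near the origin. Define
$$f(x)=\sum_kR_k^{-1/2}\big(\|x-c_k\|^2-R_k^2\big)\,\chi\Big(\frac{x-a_k}{r_k}\Big).$$
This function is smooth away from $\bar v$ and vanishes outside the balls. On $\mathcal B_k$ we have $\|x-c_k\|\le2R_k$ and $\big|\|x-c_k\|^2-R_k^2\big|\le3R_kr_k$. Hence, on $\mathcal B_k$,
$$|f(x)|\le3\sqrt{R_k}\,\|x-\bar v\|,\qquad\|\nabla f(x)\|\le\big(4+3\max\|\nabla\chi\|\big)\sqrt{R_k}.$$
It follows that $f$ is continuously differentiable on $\mathbb R^n$, with $\nabla f(\bar v)=0$.

Since $R_k=d(c_k)$, we have $f\ge0$ on $\mathcal V$. Given $\lambda$, choose $k$ with $R_k^{-1/2}>\lambda$. For $x$ in the open segment between $a_k$ and $b_k$, and close to $a_k$, identity (7) gives
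$$F_\lambda(x)=\big(\lambda-R_k^{-1/2}\big)\,h(x)<0.$$
So no optimal solution to (2) lies in $\mathcal V$. ∎

### C. Proof of Theorem 4(b)

For $(X,Z)\in\mathcal X$, put $P_X=r-\|X\|^2\ge0$, $P_Z=n-\|Z\|^2\ge0$ and $P=P_X+P_Z$. We first show that
$$\operatorname{dist}(X,\mathcal S_+^{n,r})\le\sqrt3\,P.\tag{10}$$
As in [2], [6], [7], we keep one entry per row and then normalize the columns. Here $Z$ selects the entries.

Let $z_{il_i}$ be a largest entry in row $i$ of $Z$, and put $\varepsilon_i=1-z_{il_i}\in[0,1]$. Since $\sum_jz_{ij}^2\le z_{il_i}$, we have $\sum_i\varepsilon_i\le P_Z$. Let $Y$ agree with $X$ at the positions $(i,l_i)$ and vanish elsewhere. The entries removed from row $i$ sum to at most $\varepsilon_i$, because $X\le Z$. Therefore
$$\|X-Y\|^2\le\sum_i\varepsilon_i^2\le\min\{P_Z,P_Z^2\},$$
and consequently
$$\Delta:=\sum_j(1-\|y_j\|^2)=P_X+\|X-Y\|^2\le P.$$

*Case (a): $P<1$.* Then $Y$ has no zero column. Normalizing its columns gives $Q\in\mathcal S_+^{n,r}$, and
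$$\|X-Q\|^2=\|X-Y\|^2+\sum_j(1-\|y_j\|)^2\le P_Z^2+\Delta^2\le2P^2.$$

*Case (b): $P\ge1$.* Let $k\le\Delta$ be the number of zero columns of $Y$. In each nonzero column, mark the row of one largest entry. Since $n\ge r$, we can choose $k$ unmarked rows. Set these rows to zero, and call the result $Y'$. Each erased entry has square at most $1/2$, so $\|Y'\|^2\ge r-\Delta-k/2\ge r-3\Delta/2$.

Normalize the nonzero columns of $Y'$, and fill its $k$ zero columns with the unit vectors of the chosen rows. This gives $Q\in\mathcal S_+^{n,r}$ with $\langle X,Q\rangle\ge\sum_j\|y_j'\|\ge\|Y'\|^2$. Hence
$$\|X-Q\|^2\le2r-2\|Y'\|^2\le3\Delta\le3P^2.$$

This proves (10), and so $f(X)+\lambda P\ge f^\star+(\lambda-\sqrt3K)P$ on $\mathcal X$. Every $X\in\mathcal S_+^{n,r}$ admits a binary $Z$ with $(X,Z)\in\mathcal X$ and $P=0$. Conversely, $P=0$ implies $X\in\mathcal S_+^{n,r}$ by (10). Thus the minimum of $f(X)+\lambda P$ is $f^\star$, and it is attained exactly when $P=0$ and $X$ solves (1). ∎

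### D. Proof of Theorem 5

Let $\mathcal V=\mathcal U_\kappa^{n,r}$, and let $\mathcal W\supseteq\mathcal V$ be the set of all binary matrices with column sums $\kappa$. It is a CM set with the same modulus, and its points are at least $\sqrt2$ apart.

Each column $x_j$ lies in $\{x\in[0,1]^n\mid\mathbf 1^\top x=\kappa_j\}$, which is the convex hull of its binary points [1, Section 3.4]. Rounding the columns independently gives a random $Y\in\mathcal W$ with mean $X$. Let $m_i$ be its row sums. By (3) and independence,
$$\mathbb E\|Y-X\|^2=h(X),\qquad\mathbb E\sum_im_i(m_i-1)=\sum_{j\ne k}x_j^\top x_k.$$

The matrix $Y$ has $N=\sum_i\max\{m_i-1,0\}$ surplus ones and $n-\mathbf 1^\top\kappa+N\ge N$ empty rows. Move the surplus ones, each within its own column, to distinct empty rows. The result $Q$ lies in $\mathcal V$ and has $\|Q\|=\|Y\|$. Therefore
$$\|X-Q\|^2-\|X-Y\|^2=2\langle X,Y-Q\rangle\le2N\le\sum_im_i(m_i-1).$$
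Taking expectations gives $d(X)^2\le\psi(X)$.

If $d(X)\ge1/\sqrt2$, then $d(X)\le\sqrt2\,d(X)^2\le\sqrt2\,\psi(X)$. If $d(X)<1/\sqrt2$, the separation of $\mathcal W$ implies that the nearest point to $X$ in $\mathcal V$ is also nearest in $\mathcal W$. Lemma 1, applied to $\mathcal W$, then gives $d(X)\le\sqrt2\,h(X)\le\sqrt2\,\psi(X)$.

Finally, let $\mathbf 1^\top\kappa<n$. Take two members of $\mathcal V$ that differ by moving a one to an empty row. Their midpoint has $d=1/\sqrt2$ and $\psi=1/2$, so the constant is attained. ∎
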